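# The exact order of convergence of the column-updating methods and of Broyden's methods for typical initial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi-Newton methods for $n$ nonlinear equations that satisfy the last $q$ secant equations, where $q$ is a proper divisor of $n$. The case $q=1$ contains Broyden's two methods and the Inverse Column-Updating Method (ICUM). The case $q=2$ contains the Inverse Two-Columns Updating Method (ITCUM). We assume that $F$ is $C^3$, that its Jacobian $J$ at the solution $x^*$ is nonsingular, and that $F''(x^*)$ satisfies a generic condition. For a set of initial pairs $(x_0,H_0)$ of Lebesgue density one at $(x^*,J^{-1})$, we prove that these methods converge without restarts or safeguards, and that their Q-order is exactly the positive root of
$$t^{\,n+n/q}=2+t^{-1}+\dots+t^{-q}.$$
The order does not depend on which columns are updated. For large even $n$, the second secant equation multiplies the logarithm of the order by about $1.68$.

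**Key words:** quasi-Newton methods, column-updating methods, Broyden's method, order of convergence.

## 1 Introduction

Consider the system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$. A quasi-Newton method computes
$$x_{k+1}=x_k-H_kF(x_k).\tag{1}$$
Write $s_l=x_{l+1}-x_l$ and $y_l=F(x_{l+1})-F(x_l)$. Broyden's methods [1], the Column-Updating Method (CUM) [11] and ICUM [13] impose the secant equation $H_ky_{k-1}=s_{k-1}$. The sequential secant method imposes the last $n$ such equations. When its steps stay in general position, its R-order is at least the positive root of $t^{n+1}=t^n+1$ [14].

Lopes, Ferreira-Mendonça and Pérez [8] introduced ITCUM, which changes two columns in order to satisfy two secant equations. They wanted to know how much the previous secant equation contributes, and they pointed out that the methods between ICUM and the sequential secant method are poorly understood. Their theorem gives linear convergence under periodic restarts, so it does not separate ITCUM from ICUM.

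To our knowledge, the order attained from typical data has not been determined even for one secant equation when $n\ge2$. Broyden's method converges locally and superlinearly [2], and Gay [3] bounded its R-order from below by $2^{1/(2n)}$. From high-precision experiments, Mannel [10] conjectured that $2^{1/(2n)}$ also bounds the Q-order, and that the convergence is $(2n-1)$-step quadratic. For ICUM, Lopes and Martínez [9] proved R-superlinear convergence of convergent sequences, and local convergence without restarts for $n=2$; see also the survey [12]. Recent doubly exponential rates [6, 17] concern redesigned methods. Superlinear convergence alone does not give a Q-order above one, as [7] shows for BFGS.

Here we determine the order of the unmodified methods when $q$ is a proper divisor of $n$, $F$ is $C^3$ with a nonsingular Jacobian and a generic second derivative at $x^*$, and the initial data are typical. "Typical" means that the fraction of exceptional pairs $(x_0,H_0)$ in a ball around $(x^*,F'(x^*)^{-1})$ tends to zero with the radius. Under these conditions:

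- Broyden's methods, CUM and ICUM have Q-order equal to the positive root of $t^{2n+1}=2t+1$, roughly $3^{1/(2n)}$.
- For even $n\ge4$, ITCUM has Q-order equal to the positive root of $t^{3n/2+2}=2t^2+t+1$, roughly $4^{2/(3n)}$.

We assume nothing about the iterates, such as uniform linear independence or a lower bound on the pivots.

The proof borrows three ideas. One is the observer normal form of linear systems theory [5]. Another is the removal of $q$ dimensions every $q+1$ steps, which underlies the termination theorems for linear systems of Gay [3] and of Sonneveld and van Gijzen [16]. The third is the exclusion of bad parameters, as in small-divisor problems.

**Section 2** describes the methods and rewrites them in suitable coordinates. **Section 3** states and proves the convergence theorem. **Section 4** discusses implementation and compares the orders. **Section 5** contains the conclusions.

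## 2 Description of the methods

Throughout,
$$n=mq,\qquad m\ge2,\qquad d=q+1,\qquad N=md=n+n/q .$$
For $k\ge1$ let $p=\min\{k,q\}$, $S_k=[s_{k-p},\dots,s_{k-1}]$ and $Y_k=[y_{k-p},\dots,y_{k-1}]$. The methods consist of (1) and
$$H_k=H_{k-1}+(S_k-H_{k-1}Y_k)(P_k^TY_k)^{-1}P_k^T ,\tag{2}$$
so that $H_kY_k=S_k$. For a set $c$ of $p$ indices, let $I_c$ consist of the corresponding columns of the identity. At each iteration we allow any one of the finitely many *rules*
$$P_k=I_c,\qquad P_k=H_{k-1}^TI_c,\qquad P_k=Y_k,\qquad P_k=H_{k-1}^TS_k.\tag{3}$$

For $q=1$ these give ICUM, CUM, and Broyden's second and first methods. For $q=2$ the first rule gives ITCUM, started with one ICUM update. For $q\ge2$ the last two rules give the multisecant Broyden methods [15]. The update depends only on the range of $P_k$.

Let $F$ be $C^3$ near $x^*$, with $F(x^*)=0$ and $J=F'(x^*)$ nonsingular. Near $x^*$ define $\nu$ by $J(x-x^*)=f-\nu(f)$, where $f=F(x)$. Then $\nu$ is $C^3$ and
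$$\nu(f)=Q(f)+O(\|f\|^3),\qquad Q(f)=\tfrac12F''(x^*)[J^{-1}f,J^{-1}f].$$
Put $f_k=F(x_k)$. Given $\varepsilon>0$, write $H_k=J^{-1}(I-\varepsilon E_k)$. The secant equations and (1) say that $x_l-H_kf_l=x_{k+1}$ for $k-p\le l\le k$. Equivalently,
$$\varepsilon E_kf_l-\nu(f_l)=f_{k+1}-\nu(f_{k+1}),\qquad k-p\le l\le k.\tag{4}$$
Moreover, $E_k-E_{k-1}$ has the form $UP_k^T$.

### A normal form

We divide vectors into $m$ blocks of length $q$. Let $P_*=[e_1,\dots,e_q]$, and let $Z$ be the block shift $(z^1,\dots,z^m)\mapsto(z^2,\dots,z^m,0)$. For a nonsingular matrix $T$, we denote its block rows by $T_1,\dots,T_m$ and put $V=T^{-1}P_*$. Let $\mathcal O(E,P)$ be the matrix with block rows $P^T,P^TE,\dots,P^TE^{m-1}$.

**Lemma 2.1.** *Suppose that $\mathcal O(E,P)$ is nonsingular.*

*(i) There is a unique pair $(T,D)$, with $T$ nonsingular, such that*
$$T_1=P^T,\qquad TET^{-1}=Z+DP_*^T .$$
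*We call $T$ the frame of $(E,P)$. It is also the frame of $(E+UP^T,P)$ for every $U$.*

*(ii) Let $T'$ be the frame of $(E,P')$, and let $M=T'T^{-1}$. The entries of $M$ are rational functions of $D$ and $T^{-T}P'$, with denominator $\det\mathcal O(Z+DP_*^T,T^{-T}P')$. For $j<i$, the numerators in the block $M_{ij}$ belong to the ideal generated by the entries of the blocks $D^i,\dots,D^m$.*

*(iii) If $D=0$, then $M$ is block upper triangular with all diagonal blocks equal to $G=P'^TV$, and the denominator is $(\det G)^m$.*

**Proof.** (i) The conditions read $T_{i+1}=T_iE-D^iP^T$, with $T_{m+1}=0$. They require $P^TE^m=\sum_iD^iP^TE^{m-i}$, which determines $D$ and hence $T$. The matrix $T$ is the product of a unit block triangular matrix and $\mathcal O(E,P)$, so it is nonsingular. Adding $UP^T$ to $E$ only replaces $D$ by $D+TU$.

(ii) Rationality follows by carrying out this construction in the coordinates given by $T$.

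In any normal form, a row vector $y=(y_1,\dots,y_m)$ satisfies $(yE)_{j+1}=y_j$ for $j<m$. By induction on $s$, the equation $yE^s=0$ forces $y_j=0$ for $j\le m-s$. Thus the left kernel of $E^{m-i+1}$ lies in the row span of $T'_i,\dots,T'_m$.

If $D^i=\dots=D^m=0$, this kernel contains the rows of $T_i,\dots,T_m$. The two row spans have the same dimension, so they coincide, and $M_{ij}=0$ for $j<i$. The numerators therefore vanish on the coordinate subspace $D^i=\dots=D^m=0$, which proves the claim.

(iii) In this case $E^m=0$, so $T'_i=P'^TE^{i-1}$. The block rows of $M$ are then $P'^TT^{-1}Z^{i-1}$. ∎

### Scaled coordinates

A *scale* consists of $\varepsilon\in(0,1]$ and positive numbers $h_0,h_1,\dots$ for which
$$\rho_l=\frac{h_l}{\varepsilon h_{l-1}},\qquad \mu_l^i=\prod_{s=1}^{i-1}\rho_{l+sd}\quad(1\le i\le m+1)$$
satisfy
$$1\ge\rho_1\ge\rho_2\ge\cdots,\qquad \mu_l^{m+1}=h_l/\varepsilon\quad(l\ge0).\tag{5}$$
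The numbers $\mu^i_l$ are nonincreasing in both indices, and $\mu^{i+1}_{l-d}=\rho_l\mu^i_l$. The *gap* of the scale at time $k$ is
$$\gamma_k=\sup_{l\ge k-q}\max\{\rho_l,\ \rho_{l+1}/\rho_l\}.$$

For $k\ge d$, the *state* at time $k$ is $(E_{k-1};f_{k-q},\dots,f_k)$. It is subject to (4) at iteration $k-1$, for $k-q\le l<k$. Its *coordinates* are the frame $T$ of $(E_{k-1},P_*)$ and the $N$ vectors $\zeta^i_l\in\mathbb R^q$ defined by
$$T_if_l=h_l\mu^i_l\,\zeta^i_l,\qquad 1\le i\le m,\quad k-q\le l\le k .$$
Since $T_1$ is fixed, there are $n^2+n$ coordinates. We also write
$$w_l=\zeta_l^1,\qquad \zeta_l^{m+1}=0,\qquad g_l=\frac{f_l}{h_l}=T^{-1}(\mu_l^i\zeta_l^i)_{i\le m},\qquad \nu_l=\frac{\nu(h_lg_l)}{h_l^2}.$$

One iteration is assembled from three operations.

**(A) Recovering the matrix.** In any frame, put $D^i=\mu^{i+1}_{k-d}\tilde D^i$. Apply $T_i$ to the constraints on the state. For $k-q\le l<k$ this gives
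$$\tilde D^iw_l=\frac{h_{k-1}}{h_l}\zeta^i_k-\frac{\mu^{i+1}_l}{\mu^{i+1}_{k-d}}\zeta^{i+1}_l+\frac{\mu^{m+1}_l}{\mu^{i+1}_{k-d}}\,T_i\Big(\nu_l-\frac{h_k^2}{h_l^2}\nu_k\Big).\tag{6}$$
If $w_{k-q},\dots,w_{k-1}$ are independent, (6) determines $D$, and hence $E_{k-1}$ and $H_{k-1}$. We can then form $P_k$. In doing so we use the columns $y_l/h_l$ and $s_l/h_l$ in place of $y_l$ and $s_l$.

**(B) Changing the frame.** Passing to the frame $T'=MT$ replaces $\zeta_l^i$ by
$$\sum_j(\mu^j_l/\mu^i_l)\,M_{ij}\,\zeta^j_l .\tag{7}$$
For $j<i$ we expand $M_{ij}$ by Lemma 2.1(ii). Each resulting term contains an entry of some $\tilde D^s$ with $s\ge i$, multiplied by
$$\mu^j_l\,\mu^{s+1}_{k-d}/\mu^i_l\ \le\ \rho_k\,\mu_k^i/\mu_l^i\ \le\ \rho_k .$$
So no large factor remains in (7).

**(C) Computing the new point.** Work in the frame of $(E_{k-1},P_k)$, which the update preserves. Solve
$$\sum_{j=0}^q\alpha_jw_{k-j}=0,\qquad \sum_{j=0}^q\frac{h_k}{h_{k-j}}\alpha_j=1 .\tag{8}$$
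This system is nonsingular exactly when $P_k^TY_k$ is. Combining the equations (4) with the coefficients $\alpha_jh_k/h_{k-j}$ eliminates $D$ and gives
$$\zeta^i_{k+1}-\frac{h_{k+1}}{\mu^i_{k+1}}T_i\nu_{k+1}=\sum_{j=0}^q\alpha_j\left(\frac{\mu^{i+1}_{k-j}}{\mu^{i+1}_{k-q}}\,\zeta^{i+1}_{k-j}-\frac{\mu^{m+1}_{k-j}}{\mu^{i+1}_{k-q}}\,T_i\nu_{k-j}\right).\tag{9}$$
The right side gives the scaled coordinates of $J(x_{k+1}-x^*)$. The vector $\nu(f_{k+1})$ is a $C^3$ function of $J(x_{k+1}-x^*)$ that vanishes to second order, so (9) determines $\zeta_{k+1}$ explicitly. By (5), $h_{k+1}/\mu^i_{k+1}\le\varepsilon\rho_{k+1}$.

For a fixed rule, let $\Psi_k$ be the map from the coordinates at time $k$ to those at time $k+1$. It consists of (A), (B), (C), and then (A) and (B) at time $k+1$ to return to $P_*$.

We call the scalar factors built from the $h$'s and $\mu$'s in these operations the *weights*. By (5), **each weight lies in $(0,1]$, and is either identically $1$ or at most $\gamma_k$.** Apart from the evaluations of $\nu$, all the operations are rational in their inputs, the weights and $\varepsilon$.

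### The model map

Define a quadratic map of $\mathbb R^q$ by
$$Q_T(w)=T_mQ(Vw).$$
The *model map* $\Phi$ keeps $T$ and $\zeta_{k-q+1},\dots,\zeta_k$, discards $\zeta_{k-q}$, and appends
$$\zeta^i_{k+1}=\alpha_q\zeta^{i+1}_{k-q}\quad(i<m),\qquad \zeta^m_{k+1}=-\alpha_qQ_T(w_{k-q}),\tag{10}$$
where $w_k+\sum_{j=1}^q\alpha_jw_{k-j}=0$. This rational map does not depend on $k$, the scale or the rule. By Cramer's rule,
$$|\alpha_q|=\frac{|\det(w_{k-q+1},\dots,w_k)|}{|\det(w_{k-q},\dots,w_{k-1})|}.\tag{11}$$

Write $\hat u=u/\|u\|$. We shall use the measure
$$d\mathfrak m=dT\prod_{i,l}\frac{d\zeta^i_l}{\|\zeta^i_l\|^q},$$
which is uniform in the directions $\hat\zeta^i_l$ and in the logarithms of the norms. With respect to $\mathfrak m$, the absolute Jacobian of $\Phi$ is
$$\frac{|\det Q_T'(\hat w_{k-q})|}{2\,\|Q_T(\hat w_{k-q})\|^q}.\tag{12}$$
Indeed, for fixed $w=w_{k-q}$, the multiplications by $\alpha_q$ preserve $\mathfrak m$. Also, $\alpha_q=1/\ell(w)$ for a linear form $\ell$. Since $Q_T'(w)w=2Q_T(w)$, the derivative of $w\mapsto\alpha_qQ_T(w)$ is
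$$\alpha_qQ_T'(w)\Big(I-\frac{w\,\ell}{2\ell(w)}\Big).$$
Its determinant is $\frac12\alpha_q^q\det Q_T'(w)$, and (12) follows.

## 3 The convergence

We call a homogeneous quadratic map $R:\mathbb R^q\to\mathbb R^q$ *regular* if it has no zero on the unit sphere and has a neighbourhood on which, for each $\theta\in(0,1)$, the function
$$\tilde R\longmapsto\int_{\|u\|=1}|\det \tilde R'(u)|^{-\theta}\,du$$
is bounded. Our assumptions are the following.

**(H1)** $F$ is $C^3$ near $x^*$, $F(x^*)=0$, and $J=F'(x^*)$ is nonsingular.

**(H2)** $Q_T$ is regular for almost every $T$ with $T_1=P_*^T$.

Let $\tau=\tau_{n,q}>1$ be the positive root of
$$t^N=2+t^{-1}+\dots+t^{-q}.\tag{13}$$

**Theorem 3.1.** *Let $n=mq$ with $m\ge2$, and assume (H1) and (H2). There is a set $\mathcal G$ of pairs $(x_0,H_0)$ such that*
$$\lim_{\varepsilon\to0}\frac{\operatorname{vol}(\mathcal G\cap \mathcal B_\varepsilon)}{\operatorname{vol}\mathcal B_\varepsilon}=1,$$
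*where $\mathcal B_\varepsilon$ is the ball of radius $\varepsilon$ about $(x^*,J^{-1})$. For every pair in $\mathcal G$ and every sequence of rules (3), the following statements hold.*

*(i) The iteration (1), (2) is well defined, all $H_k$ are nonsingular, and $x_k\to x^*$.*

*(ii) The sequence $\tau^{-k}\ln(1/\|x_k-x^*\|)$ has a finite positive limit. Hence*
$$\lim_{k\to\infty}\frac{\ln\|x_{k+1}-x^*\|}{\ln\|x_k-x^*\|}=\tau,$$
*and both the Q-order and the R-order equal $\tau$.*

*(iii) The matrices $H_k$ converge to a limit $H_\infty$. The matrix $I-JH_\infty$ is nilpotent, with $q$ Jordan blocks of size $m$.*

Since all sequences of rules are covered at once, the columns may be selected by any strategy, including those of [8] and [13].

The proof uses four lemmas. The first shows that (H2) is generic.

**Lemma 3.2.** *For each nonsingular $J$, condition (H2) holds for almost every value of $F''(x^*)$. If $q=1$, it holds whenever $J^{-1}F''(x^*)[v,v]\notin\mathbb Rv$ for at least one vector $v$.*

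**Proof.** For $u\ne0$, the linear maps $R\mapsto R(u)$ and $R\mapsto R'(u)$ are onto. Apply the parametric transversality theorem [4] on the unit sphere. For almost every $R$, the map $u\mapsto R(u)$ misses $0$, and $u\mapsto R'(u)$ is transversal to every manifold of matrices of fixed rank.

Take such an $R$, and a point where $R'(u)$ has corank $s\ge1$. Near this point, $\det R'(u)$ is a nonvanishing factor times the determinant of an $s\times s$ Schur complement. Transversality says that this complement is a submersion as a function of $u$, a property stable under small changes of $R$. The function $|\det|^{-\theta}$ is locally integrable on the $s\times s$ matrices for $\theta<1$. By compactness of the sphere, $R$ is regular.

For each $T$, the linear map $Q\mapsto Q_T$ is onto. Fubini's theorem now gives the first assertion.

If $q=1$, regularity means that $T_nQ(V)\ne0$. This is a rational function of $T$, so one example suffices. The hypothesis gives a vector $V$ with first entry $1$ and $Q(V)\notin\mathbb RV$. Choose $T_2,\dots,T_n$ as a basis of the annihilator of $V$ with $T_nQ(V)\neq0$. ∎

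We call a frame $T$ with $T_1=P_*^T$ *good* if $Q_T$ is regular and all the $q\times q$ matrices $I_c^TV$ and $I_c^TJ^{-1}V$ are nonsingular. Under (H2), the good frames form an open set of full measure.

From now on, $C$ denotes constants independent of $k$ and of the scale.

**Lemma 3.3.** *Let $\mathcal K$ be a compact set of good frames. There is a constant $C$ with the following property. Let $B\ge2$ and $\gamma_k\le B^{-C}$. Consider a point at which $T\in\mathcal K$, all $\|\zeta^i_l\|\le B$, and both determinants in (11) have modulus at least $1/B$. Then, for every rule, $\Psi_k$ is defined at this point and*
$$\|\Psi_k-\Phi\|+\|\Psi_k'-\Phi'\|+\|D\|\le\gamma_kB^C .$$

**Proof.** Replace by zero every weight that is not identically $1$, and replace $\nu_l$ by $Q(g_l)$. We claim that the resulting operations compose to $\Phi$.

After this replacement, $g_l=Vw_l$ and $D=0$. Hence $E_{k-1}=T^{-1}ZT$ and $H_{k-1}V=J^{-1}V$. Put $W=[w_{k-q},\dots,w_{k-1}]$. For the four rules, $G=P_k^TV$ equals
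$$I_c^TV,\qquad I_c^TJ^{-1}V,\qquad -W^TV^TV,\qquad -W^T(J^{-1}V)^TJ^{-1}V,$$
respectively. In each case $|\det G|\ge B^{-C}$.

By Lemma 2.1(iii), operation (B) multiplies every $\zeta^i_l$ by $G$, replaces $V$ by $VG^{-1}$, and replaces $T_m$ by $GT_m$. Operation (C) reduces to (10), which commutes with this substitution. At time $k+1$ we again have $D=0$, so the matrix $E$ is unchanged. The second change of frame therefore restores $T$ and removes the factor $G$. This proves the claim.

In this computation, all denominators have modulus at least $B^{-C}$ and all intermediate quantities are at most $B^C$. The true weights differ from the substituted ones by at most $\gamma_k$. Since $\nu$ is $C^3$ and $h_l\le\gamma_k$, the function $\nu_l-Q(g_l)$ and its derivative in $g_l$ are at most $\gamma_kB^C$. There are boundedly many rational operations, of bounded degree. The mean value theorem and the chain rule give the estimate. ∎

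We next construct the scale followed by typical orbits. Define integers $a_l$ and $r_l=a_l-a_{l-1}-1$ by
$$a_l=l+1\quad(0\le l<N),\qquad \sum_{s=1}^m r_{l+sd}=a_l-1\quad(l\ge0).\tag{14}$$

**Lemma 3.4.** *(i) Let $1\le\kappa<\tau$. Suppose that a sequence satisfies*
$$A_{l+N}=2A_l+A_{l-1}+\dots+A_{l-q}+O(\beta\kappa^l)\tag{15}$$
*and that its first $N+q$ terms are $O(\beta)$. Then $|A_l|\le C\beta\tau^l$ for as long as (15) holds. If (15) holds for all subsequent $l$, then $A_l/\tau^l$ converges.*

*(ii) The numbers $h_l=\varepsilon^{a_l}$ form a scale, and $a_l/\tau^l$ has a positive limit. There are $k_0\ge d$ and $c_0>0$ such that $\gamma_k\le\varepsilon^{c_0\tau^k}$ for $k\ge k_0$.*

**Proof.** (i) The companion matrix of (15) is nonnegative. It is primitive because the lags $N$ and $N+1$ are coprime. By the Perron–Frobenius theorem, $\tau$ is a simple eigenvalue and exceeds all others in modulus. The assertions follow by variation of constants, since $\sum(\kappa/\tau)^l<\infty$.

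(ii) From (14) we get $r_l=0$ for $1\le l\le N$, and $r_{N+l}=l$ for $0\le l\le d$. Subtracting the equations for $l$ and $l-d$ gives
$$r_{l+N}=d+2r_l+r_{l-1}+\dots+r_{l-q}\qquad(l\ge d).$$
Thus the differences $r_l-r_{l-1}$ equal $0$ for $2\le l\le N$, equal $1$ for $N<l\le N+d$, and afterwards obey (15) without error term. They are nonnegative, and by primitivity they are asymptotic to a positive multiple of $\tau^l$. By summation, the same holds for $r_l$ and $a_l$. Since $\rho_l=\varepsilon^{r_l}$, all the assertions follow. ∎

We use this scale, and write
$$(x_0,H_0)=(x^*,J^{-1})+\varepsilon\xi .$$
Before time $k_0$ the gap need not be small, so leading terms could cancel. The next lemma shows that they cancel only on a null set.

**Lemma 3.5.** *Fix the rules used before time $k_0$. Almost every $\xi$ has a neighbourhood on which the coordinates at time $k_0$ are defined for small $\varepsilon$ and converge in $C^1$ as $\varepsilon\to0$. The limit map has a nonsingular derivative, its frame is good, and all its vectors $\zeta^i_l$ are nonzero.*

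**Proof.** Call a rational map between spaces of equal dimension *dominant* if its derivative is nonsingular almost everywhere. Such a map pulls null sets back to null sets. It therefore suffices to show that each stage of the iteration converges, locally in $C^1$ outside a proper algebraic subset, to a dominant map. By the constant rank theorem, a rational map is dominant if it is locally injective outside a proper algebraic subset.

*Up to time $d$.* Here $g_l=f_l/\varepsilon^{l+1}$, and $\mu_l^i=1$ for $i\le m$. Divide the step and the secant equations by the appropriate powers of $\varepsilon$. In the limit we obtain $g_1=E_0g_0-Q(g_0)$ and, for $1\le k\le q$,
$$E_kg_0=Q(g_0),\qquad E_kg_l=0\quad(0<l<k),\qquad g_{k+1}=E_kg_k.\tag{16}$$
Put $\Gamma=[g_0,\dots,g_{k-1}]$. Up to sign, the limit of $P_k$ is $I_c$, $J^{-T}I_c$, $\Gamma$ or $J^{-T}J^{-1}\Gamma$. The update converges in $C^1$ wherever the limit of $P_k^T\Gamma$ is nonsingular, which is true for almost every $\Gamma$.

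Let $\mathcal Y_0$ be the space of pairs $(E_0,g_0)$; in the limit, this pair is an invertible linear function of $\xi$. For $1\le k\le q$, let $\mathcal Y_k$ consist of the tuples $(E_k;g_0,\dots,g_k)$ for which $\Gamma$ has full rank and the first two conditions in (16) hold. Each $\mathcal Y_k$ is a rationally parametrized manifold of dimension $n^2+n$.

The limit map $\mathcal Y_{k-1}\to\mathcal Y_k$ is injective. Indeed, its value determines $P_k$, the restriction of $E_{k-1}$ to $\ker P_k^T$, and the product $E_{k-1}\Gamma$. So this map is dominant.

It remains to pass from $\mathcal Y_q$ to the coordinates $(T;Tg_1,\dots,Tg_{q+1})$. The frame of $(E_q,P_*)$ exists almost everywhere on $\mathcal Y_q$, because we may take $E_q$ close to $Z$ by choosing $g_0,\dots,g_{q-1}\in\ker Z$ with $g_0$ small.

At almost every point, the coordinates determine $g_1,\dots,g_{q+1}$ and, by (16), $E_q$. The equation $E_qg_0=Q(g_0)$ then determines $g_0$ locally, provided that $E_q-Q'(g_0)$ is nonsingular. This matrix sends
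$$g_0\mapsto-\tfrac12Q'(g_0)g_0,\qquad g_l\mapsto -Q'(g_0)g_l\quad(0<l<q),$$
and is arbitrary on a complementary subspace. These $q$ images are independent if $g_l=Vu_l$ for a good frame and a basis $u_0,\dots,u_{q-1}$ with $\det Q_T'(u_0)\ne0$. Hence the matrix is nonsingular almost everywhere, and this stage is also dominant.

*From time $k$ to time $k+1$, for $d\le k<k_0$.* Every weight is a nonnegative integer power of $\varepsilon$, and $\nu_l\to Q(g_l)$ locally in $C^1$. Thus $\Psi_k$ converges locally in $C^1$ to a rational map $\bar\Psi_k$, wherever the limits of its successive denominators are nonzero. We need one point at which these limits and $\det\bar\Psi_k'$ are all nonzero.

For $t\in(0,1)$, introduce a second scale,
$$\tilde\varepsilon=\varepsilon t,\qquad \tilde h_l=\varepsilon^{a_l}\,t^{a_{l+k_0}} .$$
It satisfies (5), and its gap tends to zero with $t$, uniformly in $\varepsilon$. Passing to this scale multiplies $T_i$ by $t^{1-i}$. It also multiplies each $\zeta^i_l$, and each denominator, by a power of $t$. These changes are linear and do not depend on $\varepsilon$.

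In the second coordinates, choose a point with a good frame at which the determinants in (11) and the Jacobian (12) are nonzero. Fix $t$ small. By Lemma 3.3 and its proof, the denominators and the Jacobian of the iteration at this point are bounded away from zero, uniformly in $\varepsilon$. The corresponding point in the first coordinates does not depend on $\varepsilon$, and it has the required properties. So $\bar\Psi_k$ is dominant. ∎

**Proof of Theorem 3.1.** Fix the rules used before time $k_0$; there are finitely many possibilities. Up to a set of arbitrarily small measure, the unit ball of $\xi$ is covered by finitely many small neighbourhoods $\mathcal U$ from Lemma 3.5. It suffices to show that the measure of the exceptional part of each $\mathcal U$ tends to zero with $\varepsilon$.

We take $\mathcal U$ so small that, for all small $\varepsilon$:

- the map from $\mathcal U$ to the coordinates at time $k_0$ is injective, with Jacobian bounded away from zero;
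- the numbers $\ln\|\zeta^i_l\|$ at time $k_0$ are bounded;
- the frames at time $k_0$ lie in a compact set $\mathcal K$ of good frames, at a fixed positive distance from its complement.

By (13), $\tau^N>2$. We can therefore choose $\lambda$ and $\theta$ with
$$2<\lambda<\tau^N,\qquad \frac1{\lambda-1}<\theta<1 .$$
Put
$$\Lambda=\ln(1/\varepsilon),\qquad \delta_j=\exp(-\sqrt\Lambda\,\lambda^j),\qquad k_j=k_0+jN .$$
At each time $k$ with $k_j\le k<k_{j+1}$, we apply the following tests to the state.

**(T1)** If $k=k_j$, then $\prod_{i,l}|\det Q_T'(\hat\zeta^i_l)|\ge\delta_j$.

**(T2)** Both $|\det(\hat w_{k-q},\dots,\hat w_{k-1})|$ and $|\det(\hat w_{k-q+1},\dots,\hat w_k)|$ are at least $\delta_{j+1}$.

*Step 1. Orbits that pass the tests.* We claim that there is a constant $C_1$ with the following property for all small $\varepsilon$. If the tests are passed before time $k$, then the state at time $k$ is defined and
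$$T\in\mathcal K,\qquad B_k^{-1}\le\|\zeta^i_l\|\le B_k,\qquad\text{where } B_k=\exp(C_1\sqrt\Lambda\,\tau^k).\tag{17}$$

Suppose that (17) and the tests hold up to time $k$. Lemma 3.3 applies with $B$ a fixed power of $B_k$. Its error is at most
$$\gamma_kB_k^C\le\exp(-\tfrac12c_0\Lambda\tau^k),\tag{18}$$
once $\Lambda$ is large in terms of $C_1$. This is smaller than any prescribed fixed power of $1/B_k$, and we call such errors *negligible*. Their sum over $k$ tends to zero with $\varepsilon$, so $T$ stays in $\mathcal K$.

Put $A_l=\ln\|w_l\|$ and $b^i_l=\ln\|\zeta^i_l\|-A_l$, evaluated at time $l$, and put $b_l^{m+1}=A_l$. The retained vectors change negligibly at each iteration. By (10), (11) and (T2),
$$b^i_{k+1}+A_{k+1}-A_k=b^{i+1}_{k+1-d}+O(\sqrt\Lambda\,\lambda^{k/N}),\qquad1\le i\le m.\tag{19}$$
The implied constant does not depend on $C_1$. Since $b^1_l=0$, chaining these relations gives
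$$\sum_{s=1}^m(A_{l+sd}-A_{l+sd-1})=A_l+O(\sqrt\Lambda\,\lambda^{l/N}).$$
Summing over $d$ consecutive values of $l$ yields (15), with $\beta=\sqrt\Lambda$ and $\kappa=\lambda^{1/N}<\tau$. The first $N+q$ terms are $O(\sqrt\Lambda)$ by (19).

Lemma 3.4(i) now gives $|A_l|\le C\sqrt\Lambda\,\tau^l$ for $l\le k+1$. Applying (19) at most $m$ times gives a bound of the same form for $b^i_l$. These constants do not depend on $C_1$. Choosing $C_1$ large, and then $\varepsilon$ small, closes the induction.

*Step 2. Most orbits pass the tests.* Fix the rules up to time $k$.

First, $\Psi_k$ is at most $C$-to-one on the states reached at time $k$ by orbits that have passed all tests so far, including those at time $k$. At such a state $X$, the directions are controlled as follows. By (10), the $N$ vectors $\hat w_{k-q}$ discarded at times $k_j\le k<k_{j+1}$ are, up to sign and negligible errors, the $N$ vectors $\hat\zeta^i_l$ present at time $k_j$. Each occurs once. Since the factors in (T1) are bounded above, (12) gives $\|\Phi'(X)^{-1}\|\le B_k^C$.

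The second derivatives of $\Phi$ near $X$ are also at most $B_k^C$. By (18) and the inverse function theorem, $\Psi_k$ is injective on a ball of radius $B_k^{-C}$ about $X$. For the same reason, $\Psi_k(X)$ has a nonsingular preimage under $\Phi$ at negligible distance from $X$. Distinct preimages under $\Psi_k$ thus give distinct nonsingular preimages under the fixed rational map $\Phi$. Bézout's theorem bounds their number.

The same description of the discarded directions, together with (12) and (T1), controls the Jacobians. With respect to $\mathfrak m$, the product of the Jacobians over any initial part of the cycle $k_j\le k<k_{j+1}$ is at least $\delta_j/C$.

Now restrict Lebesgue measure on $\mathcal U$ to the points that pass all tests before time $k$, and push it forward to time $k$. By the change of variables formula, its density with respect to $\mathfrak m$ is at most
$$\frac{C^{j+1}}{\delta_0\cdots\delta_{j-1}}\quad\text{if }k=k_j,\qquad\qquad \frac{C^{j+1}}{\delta_0\cdots\delta_j}\quad\text{if }k_j<k<k_{j+1}.$$
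By (17), it is supported where $T\in\mathcal K$ and the $N$ logarithmic norms lie in a cube of volume $(2C_1\sqrt\Lambda\,\tau^k)^N$.

Under $\mathfrak m$, the $N$ directions are independent and uniform. By regularity of $Q_T$ and Markov's inequality, the directions that fail (T1) have measure at most $C\delta_j^\theta$. Those that fail (T2) have measure at most $C\delta_{j+1}^\theta$, because $|\det|^{-\theta}$ is integrable on a product of $q$ spheres. With $\eta=\theta-1/(\lambda-1)>0$, we have
$$\frac{\delta_j^\theta}{\delta_0\cdots\delta_{j-1}}\le\exp(-\eta\sqrt\Lambda\,\lambda^j).$$

There are at most $C^{j+1}$ sequences of rules up to time $k_{j+1}$. Consequently, the points of $\mathcal U$ that fail some test, for some sequence of rules, have measure at most
$$\Lambda^{N/2}\sum_{j\ge0}C^{j+1}\exp(-\eta\sqrt\Lambda\,\lambda^j).$$
This tends to zero as $\varepsilon\to0$.

*Step 3. The order and the matrices.* Consider an orbit that passes every test. It is defined for all $k$. The vector $g_k$ differs negligibly from $Vw_k$, so
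$$\ln(1/\|x_k-x^*\|)=\Lambda a_k-A_k+O(1).$$
By Lemma 3.4, the right side divided by $\tau^k$ converges to
$$\Lambda\lim_k(a_k/\tau^k)+O(\sqrt\Lambda),$$
which is positive for small $\varepsilon$. This proves (ii), and hence the convergence of $x_k$.

By Lemma 3.3 and (18), the frames converge to some $T_\infty\in\mathcal K$, and $D\to0$. The matrices $E_k$ are bounded uniformly in $k$ and $\varepsilon$. Thus every $H_k=J^{-1}(I-\varepsilon E_k)$ is nonsingular for small $\varepsilon$, and
$$I-JH_k\longrightarrow\varepsilon\,T_\infty^{-1}ZT_\infty .$$
This completes the proof of (i) and (iii). ∎

## 4 Implementation and numerical values of the order

Only the last column of $S_k-H_{k-1}Y_k$ can be nonzero. The update (2) therefore has rank at most one, and ITCUM needs one new stored $n$-vector per iteration, as ICUM does.

Theorem 3.1 also allows the same set $c$ at every iteration $k\ge q$. The corrections then accumulate in $q$ columns, and the storage does not grow. For the data covered by the theorem, this choice has the same order as a search for the largest pivots.

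Table 1 lists roots of (13); no iterations were run to obtain it. The last column is the order per evaluation of $F$ of Newton's method with $n$ forward differences.

| $n$ | Gay's bound $2^{1/(2n)}$ | Broyden, CUM, ICUM: $\tau_{n,1}$ | ITCUM: $\tau_{n,2}$ | $2^{1/(n+1)}$ |
|---|---|---|---|---|
| 2 | 1.189 | 1.291 | not covered | 1.260 |
| 4 | 1.091 | 1.141 | 1.231 | 1.149 |
| 10 | 1.035 | 1.056 | 1.092 | 1.065 |
| 100 | 1.0035 | 1.0055 | 1.0092 | 1.0069 |

Table 1: *Orders per evaluation of $F$.*

**Corollary 4.1.** *The orders in Theorem 3.1 have the following properties.*

*(i) For fixed $q$, $\ n\ln\tau_{n,q}\to\frac{q}{q+1}\ln(q+2)$ as $n\to\infty$ through multiples of $q$. In particular,*
$$\frac{\ln\tau_{n,2}}{\ln\tau_{n,1}}\longrightarrow\frac{4\ln4}{3\ln3}=1.68\ldots$$

*(ii) For every even $n\ge4$, $\ \tau_{n,1}<2^{1/(n+1)}<\tau_{n,2}$.*

*(iii) For every $n\ge2$, $\ \tau_{n,1}^{2n-1}>2$. Thus, under (H1) and (H2), both conjectures of [10] quoted in the Introduction hold for the initial data in $\mathcal G$.*

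**Proof.** (i) By (13), $2<\tau^N<q+2$. Hence $\tau\to1$, and so $\tau^N\to q+2$.

(ii) The left side of (13) increases with $t$, and the right side decreases. At $t=2^{1/(n+1)}$ we have
$$t^{2n}\ge2^{8/5}>3>2+t^{-1},\qquad t^{3n/2}<2^{3/2}<3<2+t^{-1}+t^{-2}.$$

(iii) We have $\tau_{n,1}\le\tau_{2,1}<1.3$. Therefore $\tau_{n,1}^{2n-1}=2\tau_{n,1}^{-1}+\tau_{n,1}^{-2}>2$. ∎

## 5 Conclusions

Under (H1) and (H2), and for typical initial data, the order of the methods (2), (3) depends only on $n$ and on the number $q$ of secant equations, provided that $q$ is a proper divisor of $n$. Updating one column gives the same order as Broyden's updates. For even $n\ge4$, the previous secant equation raises the order per evaluation from below that of the finite-difference Newton method to above it. In this setting, this answers the question that motivated ITCUM.

The theorem is asymptotic and assumes exact arithmetic. It gives no explicit radius of convergence. As a statement about density, it does not decide what happens on a prescribed null set of initial data, such as $H_0=F'(x_0)^{-1}$. It also leaves open the case in which $q$ does not divide $n$, including ITCUM in odd dimension, where the normal form has chains of unequal length.
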